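# A Sine Law for the Worst-Case Aggregation Error of Pruned and Quantized Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wireless federated learning (FL) meets its deadlines by pruning weights and quantizing the remaining updates, and the two errors are usually added. We show that the best achievable aggregation error is not additive. We consider updates with entries in $[-1,1]$, masks chosen by the server, and one upload per device. Let $\rho$ be the pruning ratio, let $M$ be the number of quantization levels, and let $\vartheta\cot\vartheta=1-\rho$. When weights are encoded separately and the number of devices grows, the normalized minimax error lies between $\Gamma(\rho,M)$ and $\Gamma(\rho,M-2)$, where**

$$\Gamma(\rho,M)=\frac{\rho}{(1-\rho)\sin^2\left(\min\{M\vartheta,\pi/2\}\right)}.$$

**The lower bound allows bias, correlated randomness, adaptive masks, and mixed precision. With $2M$ in place of $M$, it also covers vector and entropy codes. An explicit scalar quantizer gives the upper bound. Consequently, there is a critical bit width, equal to $\frac12\log_2(1/\rho)+O(1)$, beyond which quantization adds nothing to this worst-case error. At a pruning ratio of 2.3%, three bits suffice. As $\rho\to0$, averaging with uniform stochastic rounding needs twice as many bits to reach the same point.**

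***Index Terms*—Wireless federated learning, model pruning, quantization, distributed mean estimation, minimax lower bounds.**

## I. Introduction

In federated learning (FL), a server averages model updates computed by many devices. A device with a slow processor or a weak channel can shorten its round in two ways. It can train fewer weights, or it can describe each trained weight with fewer bits. Both choices draw on the same latency budget, so they should be made together.

Li, Gao, Chiasserini, and Deng [1] asked how these choices interact. Their method, APQ-FL, assigns each device the cost $\rho+\beta\delta^2/(2^q-1)^2$, where $q$ is the bit width, $\delta$ is the quantizer range, and $\beta$ is tuned experimentally. This cost comes from an upper bound for one uniform quantizer. It does not show what the best quantizer can do at a given pruning ratio. We answer that question for the aggregation step, in the worst case over bounded updates.

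### A. Related Works

Convergence analyses of pruned training [1]–[3] study the effect of evaluating gradients at a pruned model. Pruning also has a second effect: the server never receives some entries of each update. Step (36) of [1] equates the global gradient with the average over the devices that retain a weight, so this effect has no term of its own there. When local updates differ, it is present even for separable losses. We study its interaction with quantization.

The closest results concern distributed mean estimation. Konečný and Richtárik [4] computed the variance factor $\rho/(1-\rho)$ of random pruning. Suresh *et al.* [5] combined sampling with quantization and found the minimax order on the Euclidean ball at low rates. Horváth *et al.* [6] gave the usual rule for composing unbiased compressors, in which each stage contributes a positive term. Correlated quantization [7] improves the error for concentrated inputs and has lower bounds up to constants. Worst-case constants for one-bit quantization are studied in [8], [9]. Without quantization, Hodges and Lehmann [10] found the exact minimax risk of sampling a bounded population. To our knowledge, earlier work gives neither the leading constant of the joint problem nor a finite bit width at which the unquantized risk is attained.

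Related effects occur in other models. Sampling and coding of random sources are treated jointly in [11], [12], and [12] finds a critical sampling rate at a fixed bit rate. In [13], the weaker of a privacy constraint and a communication constraint is free up to constant factors.

Our construction uses subtractive dithering [14] inside a compander [15], with the classical arcsine transformation for binomial data [16]. Our converse uses the score argument behind the van Trees inequality [17], which was applied to communication constraints in [18].

### B. Challenges and Contributions

Pruning hurts most on large entries. A quantizer can therefore place its own error on small entries without raising the worst case. The difficulty is to determine how far this idea goes, and to rule out gains from biased or adaptive protocols. We do so with a family of input distributions whose optimal quantization error has a closed form for every number of levels. For bounded updates, server-chosen masks, and one upload per device, our contributions are as follows.

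- We prove a lower bound for heterogeneous devices and arbitrary decoders. Coding the weights jointly weakens the bound by one bit per retained weight (Theorem 1).
- We construct a quantizer that, for many identical devices, matches the bound for separately coded weights to within two levels (Theorem 2 and Corollary 1).
- We locate the critical bit width. Above it, for identical devices and masks fixed before the uploads, the minimax error equals the unquantized one even for finitely many devices (Theorem 3).
- For unbiased quantizers with fixed levels, the class used in [1], we find the exact optimum under random pruning for every $\rho$ and $M$ (Theorem 4).

Section II gives the model and Section III the lower bound. Section IV presents the quantizers, Section V evaluates the formulas, and Section VI concludes. Proofs are in the appendices.

## II. System Model

There are $K$ devices and $J$ weights. Device $k$ has a normalized update $\boldsymbol x_k\in[-1,1]^J$, and the server wants $\bar{\boldsymbol x}=\frac1K\sum_k\boldsymbol x_k$. All parties share a random variable $\omega$ that is independent of the updates. Private randomness may be included in $\omega$. Table I lists the main notation.

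**TABLE I. Main Notations**

| Notation | Definition |
|---|---|
| $\rho_k\in(0,1)$ | Pruning ratio of device $k$ |
| $p_k=1-\rho_k$ | Retained fraction |
| $M_k\in\{2,3,\dots\}$ | Number of levels |
| $b_k=\log_2M_k$ | Bit width, including any sign bit |
| $\vartheta\in(0,\pi/2)$ | Solution of $\vartheta\cot\vartheta=1-\rho$ |
| $s(t)$ | $\sin t$ on $[-\pi/2,\pi/2]$, and $\operatorname{sign}(t)$ elsewhere |

### A. Model Pruning

The devices upload once each, in the order $1,\dots,K$. The server chooses the mask $\boldsymbol m_k\in\{0,1\}^J$ as any function of $\omega$ and the earlier uploads. This includes importance scores computed from those uploads. A zero mask represents an unselected device. Pruned entries are not computed, so an upload can depend only on the retained entries of $\boldsymbol x_k$.

### B. Model Quantization

The server chooses the encoder from the same information. We consider two classes of protocols.

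- In a *weight-wise* protocol, each retained entry $x_k^j$ is mapped by its own function to one of $M_k^j\ge1$ symbols, at a cost of $\log_2M_k^j$ bits.
- In a *joint* protocol, the retained entries are mapped together to one discrete message. The message lengths satisfy Kraft's inequality. This class contains the first, as well as vector quantizers and prefix-free entropy codes.

### C. Computation and Communication Model

In [1], computation time is proportional to the number of retained weights and upload time to the number of bits. We constrain these two quantities. For every input,

$$\mathbb E\|\boldsymbol m_k\|_1\le p_kJ,\qquad \mathbb E[\text{bits sent by device }k]\le p_kJb_k. \tag{1}$$

Thus $b_k$ only limits the average precision.

### D. Learning Process

The server outputs any function $\hat{\boldsymbol x}$ of $\omega$ and the uploads. Its normalized worst-case error is

$$\mathcal E=\frac KJ\sup_{\boldsymbol x_1,\dots,\boldsymbol x_K}\mathbb E\|\hat{\boldsymbol x}-\bar{\boldsymbol x}\|^2. \tag{2}$$

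This is also a learning error. Let $F_k(\boldsymbol w)=\frac L2\|\boldsymbol w-\boldsymbol x_k\|^2$ and $F=\frac1K\sum_kF_k$. Masked gradients reveal exactly the retained entries of $\boldsymbol x_k$, and $\nabla F(\boldsymbol w)=L(\boldsymbol w-\bar{\boldsymbol x})$. Hence $L^2\mathcal E/K$ is the worst-case value of $\frac1J\mathbb E\|\nabla F(\hat{\boldsymbol x})\|^2$, the stationarity measure used in [1]. Our lower bound therefore applies to FL with any number of rounds, provided that each device trains one pruned model using masked gradients and uploads once.

## III. Lower Bound Analysis

Define

$$\Gamma(\rho,M)=\frac{\rho}{(1-\rho)\,s^2(M\vartheta)}, \tag{3}$$

with $\Gamma(\rho,0)=\infty$. As $\rho\to0$, we have $\vartheta\sim\sqrt{3\rho}$ and $\Gamma\to1/(3M^2)$, the familiar error of uniform quantization. For $M\vartheta\ge\pi/2$, we have $\Gamma=\rho/(1-\rho)$, the error of pruning alone.

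**Theorem 1.** *Consider a protocol satisfying (1). Put $\Gamma_k=\Gamma(\rho_k,M_k)$ if it is weight-wise, and $\Gamma_k=\Gamma(\rho_k,2M_k)$ for a general joint protocol. Let $\bar\Gamma=\frac1K\sum_k\Gamma_k$ and $p_*=\min_kp_k$. Then, for all $K$ and $J$,*

$$\mathcal E\ \ge\ \max\left\{\frac1K\sum_{k=1}^Kp_k\Gamma_k,\ \ \bar\Gamma\left(1-\frac{7}{(p_*^4K\bar\Gamma)^{1/3}}\right)\right\}. \tag{4}$$

*With $\Gamma_k=\rho_k/p_k$, the bound holds even for unquantized uploads.*

*Proof:* See Appendix A.

The first expression in (4) is useful for light pruning and any number of devices. The second approaches $\bar\Gamma$ when there are many devices.

## IV. Optimized Quantization and Bit Width

### A. A Matching Quantizer

Fix $\rho$ and $M$, and write $p=1-\rho$. Let $U$ be uniform on $[-\vartheta,\vartheta]$, and define

$$h(\alpha)=\mathbb E\,s(\alpha+U),\qquad \mu=h\big((M-1)\vartheta\big)=\frac12\int_{M-2}^{M}s(t\vartheta)\,dt. \tag{5}$$

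The function $h$ is continuous and odd, so the equation in step 2 below has a solution.

**Algorithm 1** Dithered Arcsine Quantization of $x\in[-1,1]$

1. The device and the server draw $U$ from their shared randomness and set $\gamma_i=U+(2i-M-1)\vartheta$ for $i=1,\dots,M$.
2. The device finds $\alpha$, independently of $U$, with $|\alpha|\le(M-1)\vartheta$ and $h(\alpha)=\mu x$.
3. It uploads the index $i$ of the angle $\gamma_i$ nearest to $\alpha$.
4. The server sets $\mathcal Q(x)=s(\gamma_i)/\mu$.

**Theorem 2.** *For every $x\in[-1,1]$, Algorithm 1 satisfies $\mathbb E\mathcal Q(x)=x$ and*

$$\frac{\mathbb E\mathcal Q(x)^2}{p}-x^2\ \le\ V(\rho,M):=\frac{\rho}{p\mu^2}\ \le\ \min\left\{\Gamma(\rho,M-2),\ \frac{M^2}{(M-1)^2}\Gamma(\rho,M)\right\}. \tag{6}$$

*Suppose that device $k$ retains each weight with probability $p_k$. Let the masks be independent across devices, and let the dithers be independent of each other and of the masks. Then*

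$$\hat x^j=\frac1K\sum_{k=1}^K\frac{m_k^j}{p_k}\mathcal Q_k(x_k^j) \tag{7}$$

*satisfies (1) and has $\mathcal E\le\frac1K\sum_kV(\rho_k,M_k)$.*

*Proof:* See Appendix B.

If $p_kJ$ is an integer, a uniformly random mask of that size meets (1) in every realization. Combining the two theorems gives the sine law.

**Corollary 1.** *Let all devices have the same $(\rho,M)$, and let $\mathcal E_K^*$ be the infimum of (2) over weight-wise protocols satisfying (1). Then*

$$\Gamma(\rho,M)\le\liminf_{K\to\infty}\mathcal E_K^*\le\limsup_{K\to\infty}\mathcal E_K^*\le\Gamma(\rho,M-2).$$

*Moreover, if $\rho\to0$ and $M\sqrt{3\rho}\to z\in(0,\infty)$, then, uniformly in $K$ and $J$,*

$$\frac{\mathcal E_K^*}{\rho}\longrightarrow\frac1{\sin^2(\min\{z,\pi/2\})}. \tag{8}$$

For (8), note that (4) and (6) place $\mathcal E_K^*/\Gamma(\rho,M)$ between $1-\rho$ and $M^2/(M-1)^2$.

### B. The Critical Bit Width

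**Theorem 3.** *Let all devices have the same $(\rho,M)$, and put $M_c=\pi/(2\vartheta)$.*

1) *Suppose that $M\ge M_c+2$ and that $n=(1-\rho)K$ is an integer with $1\le n\le K-2$. Among protocols whose masks depend only on $\omega$, the minimum of (2) is exactly*

$$\frac{K\kappa}{(1+\sqrt\kappa)^2},\qquad \kappa=\frac{K-n}{n(K-1)}. \tag{9}$$

*This value is the same for weight-wise, joint, and unquantized uploads. It tends to $\rho/(1-\rho)$ as $K\to\infty$.*

2) *If $M<M_c$, then $\liminf_K\mathcal E_K^*>\rho/(1-\rho)$. If $M<M_c/2$, the same holds for joint protocols.*

*Proof:* See Appendix C.

**Remark 1.** The unquantized value (9) is due to Hodges and Lehmann [10]. What is new is that $\lceil M_c\rceil+2$ levels attain it. The critical bit width is $\frac12\log_2(1/\rho)+O(1)$ for both classes of protocols. A cost of the form $\rho+\beta\delta^2/(2^q-1)^2$ with $\beta>0$ cannot reproduce this behavior, because it rewards every additional bit.

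### C. Optimal Fixed Levels

The quantizer of [1] rounds stochastically to fixed levels and needs no shared dither. For any unbiased $\mathcal Q$ used independently by identical devices in (7), the error (2) equals

$$W(\mathcal Q)=\sup_{|x|\le1}\left\{\mathbb E\mathcal Q(x)^2/p-x^2\right\}.$$

**Theorem 4.** *Let $\psi=\min\{\arcsin\sqrt\rho,\ \pi/(2M-2)\}$. Among unbiased quantizers on $[-1,1]$ with a fixed set of at most $M$ output levels,*

$$\min_{\mathcal Q}W(\mathcal Q)=\frac{\rho}{(1-\rho)\sin^2\big((M-1)\psi\big)}. \tag{10}$$

*The minimum is attained by stochastic rounding to the levels*

$$\frac{\sin((2i-M-1)\psi)}{\sin((M-1)\psi)},\qquad i=1,\dots,M.$$

*Stochastic rounding to $M$ equally spaced levels from $-1$ to $1$ has*

$$W=\frac\rho p+\frac1{p^2}\left(\max\left\{\frac1{M-1}-\rho,\,0\right\}\right)^2. \tag{11}$$

*Proof:* See Appendix D.

**Remark 2.** With its lower magnitude limit set to zero, the quantizer of [1] is the uniform one with $M=2^{q+1}-1$. By (11), it reaches $\rho/p$ only when $M\ge1+1/\rho$. Moving the levels therefore halves the required bit width as $\rho\to0$.

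### D. Consequence for Convergence

A standard descent argument transfers Theorem 2 to non-convex losses. Let each $F_k$ be $L$-smooth, with $F\ge F_*$. Let its stochastic gradients be unbiased, with variance at most $\sigma^2$ and entries in $[-G,G]$. In each round, apply (7) to $\boldsymbol x_k=\nabla F_k(\boldsymbol m_k\odot\boldsymbol w_t,\xi_k)/G$, using fresh independent masks, samples, and dithers. Then set $\boldsymbol w_{t+1}=\boldsymbol w_t-\eta G\hat{\boldsymbol x}$.

**Corollary 2.** *If $\eta\le1/L$ and, as in [1], $\mathbb E\|\boldsymbol w_t\|^2\le D^2$ for all $t$, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\boldsymbol w_t)\|^2\le\frac{2(F(\boldsymbol w_0)-F_*)}{\eta T}+\frac1K\sum_{k=1}^K\left[\frac{2L^2D^2\rho_k}{p_k}+\frac{\eta L}K\left(\frac{\sigma^2}{p_k}+JG^2V(\rho_k,M_k)\right)\right].$$

*Proof:* See Appendix E.

Once every device has $M_k\ge M_c(\rho_k)+2$, this bound is the one that the same argument gives without quantization. The term containing $D^2$ comes from evaluating gradients at a pruned model. We make no optimality claim for that term.

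## V. Numerical Results

Table II evaluates the pruning ratio at which the error reaches $\rho/(1-\rho)$. The necessary ratio applies to all weight-wise protocols as $K\to\infty$. All entries are rounded values of the formulas above.

**TABLE II. Pruning Ratio at Which Quantization Adds No Worst-Case Error**

| Bits | Necessary (Theorem 3) | Sufficient (Algorithm 1) | Best fixed levels | Uniform levels |
|---|---|---|---|---|
| 2 | 5.19% | 21.5% | 25.0% | 33.3% |
| 3 | 1.29% | 2.30% | 4.95% | 14.3% |
| 4 | 0.321% | 0.420% | 1.09% | 6.67% |
| 5 | 0.080% | 0.091% | 0.257% | 3.23% |

In the limit (8), the ratio $\mathcal E/\rho$ for the estimator (7) is $1+3/z^2$ with uniform stochastic rounding. With uniform subtractive dithering, whose variance is $1/(3(M-1)^2)$, it is $1+1/z^2$. At $z=\pi/2$ these ratios are about 2.22 and 1.41, while the optimum is 1. By (8), no weight-wise protocol improves on the leading constant of Algorithm 1 at any $z$.

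## VI. Conclusion

For bounded updates, server-chosen masks, and many identical devices that upload once, we determined the weight-wise minimax aggregation error to within two quantization levels. It follows a sine law and becomes constant at a finite bit width. These are worst-case statements: additional bits can still help on particular inputs. The lower bound does not cover devices that refine the same update over several uploads, or that compute a dense update and then choose their own mask.

## Appendix A: Proof of Theorem 1

We first construct the hard distribution.

**Lemma 1.** *Let $0<\Phi<\pi/2$. Let $\alpha$ have density $\sec^2\alpha/(2\tan\Phi)$ on $[-\Phi,\Phi]$, and put $X=\sin\alpha/\sin\Phi$. Every function $f$ taking at most $n$ values satisfies*

$$\mathbb E(X-f(X))^2\ge\Lambda(n):=\frac{n\tan(\Phi/n)-\Phi}{\sin^2\Phi\,\tan\Phi}.$$

*The function $t\mapsto\Lambda(2^t)$ is convex and decreasing on $[0,\infty)$. If $\Phi=M\vartheta$, then*

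$$\rho\Lambda(1)+p\Lambda(M)=\rho/\sin^2\Phi. \tag{12}$$

*Proof:* Mapping $X$ to the nearest value of $f$ can only reduce the error. We may therefore take the cells to be $n$ intervals in $\alpha$, some possibly empty. For a cell $[u,v]$, let $A_i=\int_u^v\sin^i\alpha\,\sec^2\alpha\,d\alpha$. Then

$$A_0=\tan v-\tan u=\frac{\sin(v-u)}{\cos u\cos v},\qquad A_1=\sec v-\sec u,\qquad A_2=A_0-(v-u).$$

Since $A_0^2-A_1^2=2(1-\cos(v-u))/(\cos u\cos v)$,

$$\min_c\int_u^v(\sin\alpha-c)^2\sec^2\alpha\,d\alpha=A_2-\frac{A_1^2}{A_0}=2\tan\frac{v-u}2-(v-u).$$

This depends only on the length of the cell and is convex in it. The lengths sum to $2\Phi$, so the total is at least $2n\tan(\Phi/n)-2\Phi$. Dividing by $2\tan\Phi\sin^2\Phi$ gives the bound.

The Taylor coefficients of $\tan$ are nonnegative. Hence $\Lambda(2^t)$ is a positive combination of the functions $4^{-it}$ for $i=1,2,\dots$, and is convex and decreasing. Finally, $pM\tan\vartheta=M\vartheta$ gives (12). ∎

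**Step 1: The prior.** Put $a_k=\rho_k/p_k$ and fix $\epsilon>0$. Step 2 assigns a symmetric distribution $P_k$ on $[-1,1]$ to each device. Draw $\tau_1,\dots,\tau_J$ independently with density

$$\lambda(\tau)=\epsilon^{-1}\cos^2\big(\pi\tau/(2\epsilon)\big),\qquad|\tau|\le\epsilon.$$

This density has $\int\lambda'^2/\lambda=\pi^2/\epsilon^2$. Given $\boldsymbol\tau$, draw all entries $X_k^j$ independently, with density

$$f_k(x\mid\tau_j)=\frac{e^{a_k\tau_jx}}{\int e^{a_k\tau_jy}\,dP_k(y)}\in\left[e^{-2a_k\epsilon},\,e^{a_k\epsilon}\right] \tag{13}$$

with respect to $P_k$. The stated range holds because the denominator lies in $[1,e^{a_k\epsilon}]$.

Let $\Pi$ consist of $\omega$ and all uploads. For fixed $\omega$, the inputs that produce a given sequence of uploads form a product set across devices. Therefore, given $(\Pi,\boldsymbol\tau)$, the vectors $\boldsymbol X_k$ are independent. Each has its law given $\boldsymbol\tau$, restricted to a cell of its own encoder. Define

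$$r_k^j=X_k^j-\mathbb E[X_k^j\mid\Pi,\boldsymbol\tau],\qquad N_k^j=\mathbb E(r_k^j)^2.$$

**Step 2: The residual of one device.** We show that

$$\frac1J\sum_jN_k^j\ge e^{-2a_k\epsilon}\,p_k\Gamma_k. \tag{14}$$

Drop the index $k$ from the parameters. Condition on $\boldsymbol\tau$, $\omega$, and the earlier uploads. This fixes the encoder and the retained set $\mathcal A$, while the entries of $\boldsymbol X_k$ remain independent with densities (13).

In each case below we find a constant $d_0$, a convex non-increasing function $d$ with $d(0)\le d_0$, and numbers $t_j\ge0$ whose sum is at most the conditional expected message length. They satisfy

$$\sum_j\mathbb E\big[(r_k^j)^2\mid\cdot\,\big]\ge e^{-2a\epsilon}\Big[(J-|\mathcal A|)d_0+\sum_{j\in\mathcal A}d(t_j)\Big],\qquad \rho d_0+p\,d(b)\ge p\Gamma_k. \tag{15}$$

In every case $d_0$ is the variance of $P_k$. By (13), each pruned entry then contributes at least $e^{-2a\epsilon}d_0$.

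*Case 1: $\Gamma_k=\rho/p$.* Let $P_k$ be uniform on $\{-1,1\}$. Take $d_0=1$, $d=0$, and $t_j=0$. This case does not use the bit budget, so it covers unquantized uploads.

*Case 2: weight-wise encoding with $M\vartheta<\pi/2$.* Let $P_k$ be the distribution of Lemma 1 with $\Phi=M\vartheta$. By independence, the conditional mean of a retained entry depends only on its own symbol, and so takes at most $M_k^j$ values. Lemma 1 and (13) give (15) with $d(t)=\Lambda(2^t)$, $d_0=\Lambda(1)$, and $t_j=\log_2M_k^j$.

*Case 3: joint encoding with $2M\vartheta<\pi/2$.* Let $P_k$ be uniform on $[-1,1]$, so $d_0=1/3$. Take $d(t)=\frac2{\pi e}4^{-t}$. If $\mathcal A$ is empty, the first inequality in (15) is immediate. Otherwise let $n=|\mathcal A|$, let $B$ be the conditional expected message length, and take $t_j=B/n$.

By (13), each entry has differential entropy at least $\ln2-a\epsilon$. By Kraft's inequality, the message has entropy at most $B\ln2$. Let $R$ be the total conditional mean squared residual of the retained entries. The Gaussian maximum-entropy bound gives

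$$n(\ln2-a\epsilon)-B\ln2\le\frac n2\ln\frac{2\pi eR}n,$$

that is, $R\ge e^{-2a\epsilon}n\,d(B/n)$.

For the second inequality in (15), note that $\vartheta<\pi/8$ and $\rho/p=(\tan\vartheta-\vartheta)/\vartheta$. The function $(\tan\vartheta-\vartheta)/\vartheta^3$ is increasing and is below $0.36$ at $\pi/8$. Using $\sin y\ge2y/\pi$,

$$\Gamma(\rho,2M)\le\frac{0.36\,\pi^2}{16M^2}<\frac{2}{\pi eM^2}=d(b).$$

We now apply the budget. Let $\ell=-d'(b)\ge0$ and $c=d(b)+\ell b$. Convexity gives $d(t)\ge c-\ell t$, and in particular $c\le d_0$. The bracket in (15) is therefore at least

$$Jd_0-|\mathcal A|(d_0-c)-\ell\sum_{j\in\mathcal A}t_j.$$

By (1), its expectation is at least $J[d_0-p(d_0-c)-\ell pb]=J[\rho d_0+p\,d(b)]$. This proves (14).

**Step 3: Aggregation.** Clipping the output to $[-1,1]^J$ does not increase the error, so we assume that it is bounded. Fix $j$ and put

$$Z_j=\sum_kX_k^j-K\hat x^j,\qquad S=\frac{\lambda'(\tau_j)}{\lambda(\tau_j)}+\sum_ka_k\big(X_k^j-\mathbb E[X_k^j\mid\tau_j]\big).$$

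Then $\mathcal E\ge\frac1{KJ}\sum_j\mathbb EZ_j^2$. Up to additive functions of $(\Pi,\boldsymbol\tau)$, the variable $Z_j$ equals $\sum_kr_k^j$ and $S$ equals $\sum_ka_kr_k^j$. The residuals are conditionally independent and centered, so

$$\mathbb E[Z_jr_k^j]=N_k^j,\qquad\mathbb E[Sr_k^j]=a_kN_k^j,\qquad\mathbb EZ_j^2\ge\sum_kN_k^j.$$

The last inequality and (14), with $\epsilon\to0$, give the first bound in (4).

The variable $S$ is the derivative in $\tau_j$ of the logarithm of the joint density of $(\boldsymbol\tau,\boldsymbol X)$. That density vanishes at $\tau_j=\pm\epsilon$, and $Z_j$ depends only on $(\boldsymbol X,\omega)$. Integrating first over $\tau_j$ gives $\mathbb E[Z_jS]=0$. Also, since each entry has variance at most one,

$$\mathbb ES^2\le\pi^2/\epsilon^2+\sum_ka_k^2.$$

Set $Y=\sum_k(1+a_k)r_k^j-S$. Since $1+a_k=1/p_k$,

$$\mathbb EZ_j^2\ge2\mathbb E[Z_jY]-\mathbb EY^2=\sum_k(1+a_k)^2N_k^j-\mathbb ES^2\ge\sum_k\frac{N_k^j-\rho_k^2}{p_k^2}-\frac{\pi^2}{\epsilon^2}.$$

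Average over $j$, and use (14) and $\rho_k\le p_k\Gamma_k$. This yields

$$\mathcal E\ge\frac1K\sum_k\Gamma_k\frac{e^{-2a_k\epsilon}-\rho_k}{p_k}-\frac{\pi^2}{K\epsilon^2}\ge\bar\Gamma\left(1-\frac{2\epsilon}{p_*^2}\right)-\frac{\pi^2}{K\epsilon^2}.$$

Choose $\epsilon^3=\pi^2p_*^2/(K\bar\Gamma)$. Since $3\pi^{2/3}<7$, the second bound in (4) follows. ∎

## Appendix B: Proof of Theorem 2

Extend the angles $\gamma_i$ to all integers $i$. They form a uniformly shifted lattice of spacing $2\vartheta$, so the point nearest to $\alpha$ has the law of $\alpha+U$. Since $|\alpha|\le(M-1)\vartheta$, its index lies in $\{1,\dots,M\}$ almost surely. Thus $\mathbb E\mathcal Q(x)=h(\alpha)/\mu=x$, and

$$\frac{\mathbb E\mathcal Q(x)^2}p-x^2=\frac{\Psi(\alpha)}{p\mu^2},\qquad\Psi(\alpha):=\mathbb E\,s^2(\alpha+U)-p\,h(\alpha)^2.$$

We show that $\Psi\le\rho$. The function $\Psi$ is even and equals $\rho$ for $\alpha\ge\pi/2+\vartheta$. It therefore suffices to show that $\Psi'\ge0$ on $[0,\pi/2+\vartheta]$. Differentiation gives

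$$\Psi'(\alpha)=\frac{s(\alpha+\vartheta)-s(\alpha-\vartheta)}{2\vartheta}\,\chi(\alpha),\qquad\chi(\alpha):=s(\alpha+\vartheta)+s(\alpha-\vartheta)-2p\,h(\alpha).$$

The first factor is nonnegative.

For $0\le\alpha\le\pi/2-\vartheta$, we have $h(\alpha)=\sin\alpha\,\sin\vartheta/\vartheta$. The identity $p=\vartheta\cot\vartheta$ then gives $\chi(\alpha)=0$.

For $\pi/2-\vartheta<\alpha<\pi/2+\vartheta$, write $\alpha-\vartheta=\pi/2-2\varphi$ with $0<\varphi<\vartheta$. Here $s(\alpha+\vartheta)=1$ and $s(\alpha-\vartheta)=\cos2\varphi$, so

$$\chi'(\alpha)=\sin2\varphi-\cot\vartheta\,(1-\cos2\varphi)=2\sin^2\varphi\,(\cot\varphi-\cot\vartheta)\ge0.$$

Hence $\chi\ge0$, which proves the first inequality in (6).

The function $s$ is non-decreasing and concave on $[0,\infty)$, with $s(0)=0$. By (5), $\mu\ge s((M-2)\vartheta)$ and $\mu\ge\frac{M-1}Ms(M\vartheta)$. This proves the second inequality.

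Finally, the summands in (7) are independent and unbiased, and the variance of each is the left side of (6). ∎

## Appendix C: Proof of Theorem 3

Part 2 follows from Theorem 1, because the relevant value of $\Gamma$ exceeds $\rho/p$. We prove Part 1.

*Upper bound.* Since $(M-2)\vartheta\ge\pi/2$, we have $\mu=1$. Then (6) gives

$$\operatorname{Var}\mathcal Q(x)\le\rho(1-x^2).$$

For each weight, choose $n$ devices uniformly without replacement and average their independently quantized entries. This satisfies (1). Let $\bar x$ be the mean of the $K$ entries of that weight and $v$ their mean square. The average is unbiased. Since $\rho/n\le\kappa$, its variance is at most

$$\kappa(v-\bar x^2)+\frac\rho n(1-v)\le\kappa(1-\bar x^2).$$

Multiply it by $\zeta=1/(1+\sqrt\kappa)$. The mean squared error is then at most

$$\zeta^2\kappa(1-\bar x^2)+(1-\zeta)^2\bar x^2=\zeta^2\kappa.$$

Equality holds when all entries are $\pm1$, since such entries are transmitted exactly.

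*Lower bound.* We use the classical beta prior. Independently for each weight, draw a success probability from $\mathrm{Beta}(c/2,c/2)$, and then draw $K$ independent signs with that probability. Reveal all retained entries exactly.

If $n'$ entries with sum $\Sigma$ are revealed, the posterior mean of $\bar x$ is $(K+c)\Sigma/(K(n'+c))$. The masks are independent of the entries, so $\mathbb E\Sigma^2=n'(n'+c)/(c+1)$. The Bayes risk is therefore

$$R(n')=\frac{c(K+c)(K-n')}{K^2(c+1)(n'+c)}.$$

This is convex and decreasing in $n'$. By (1) and Jensen's inequality, $\mathcal E\ge KR(n)$.

As $c$ ranges over $(0,\infty)$, the ratio $n(K+c)/(K(n+c))$ ranges over $(n/K,1)$. This interval contains $\zeta$, because $n\le K-2$ implies $\sqrt\kappa<(K-n)/n$. Choose $c$ so that the ratio equals $\zeta$. The posterior mean for $n$ samples is then the estimator of the upper bound, whose risk is $\zeta^2\kappa$ on every sign vector. Hence $R(n)=\zeta^2\kappa$, proving (9). ∎

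## Appendix D: Proof of Theorem 4

For $A>0$, the inequality $W(\mathcal Q)\le\rho A^2/p$ is equivalent to

$$\operatorname{Var}\mathcal Q(x)\le\rho(A^2-x^2)\quad\text{for all }|x|\le1. \tag{16}$$

If no level lies strictly between $u$ and $v$, then $(\mathcal Q-u)(\mathcal Q-v)\ge0$. Hence $\operatorname{Var}\mathcal Q(x)\ge(x-u)(v-x)$, with equality for stochastic rounding between $u$ and $v$. For $u=A\sin(\gamma-\varphi)$ and $v=A\sin(\gamma+\varphi)$, expansion gives

$$(x-u)(v-x)=(A^2-x^2)\sin^2\varphi-(A\sin\gamma-x\cos\varphi)^2. \tag{17}$$

The stated levels run from $-1$ to $1$, with $\varphi=\psi$ and $A=1/\sin((M-1)\psi)$. Since $\sin^2\psi\le\rho$, (17) implies (16). This proves achievability.

Conversely, take any $A$ with $W(\mathcal Q)<\rho A^2/p$. Evaluating at $x=1$ shows that $A>1$. By unbiasedness, the levels span $[-1,1]$, so they divide it into at most $M-1$ intervals with no level in their interiors. Write each interval $[u,v]$ as above, with $\gamma\pm\varphi\in(-\pi/2,\pi/2)$.

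The point $x=A\sin\gamma/\cos\varphi$ satisfies $|x|<A$, so (17) places it in $[u,v]$. At this point, (16) and (17) give $\sin^2\varphi\le\rho$. The half-widths $\varphi$ sum to $\arcsin(1/A)<\pi/2$. Therefore $\arcsin(1/A)\le(M-1)\psi$, which proves (10).

For uniform levels with spacing $\Delta=2/(M-1)$, we maximize $\rho x^2+\operatorname{Var}\mathcal Q(x)$. By symmetry and periodicity of the variance, a maximizer lies in the last interval. With $x=1-y$ and $0\le y\le\Delta$, the function equals $\rho+(\Delta-2\rho)y-py^2$. Its maximum, divided by $p$, is (11). ∎

## Appendix E: Proof of Corollary 2

Condition on $\boldsymbol w=\boldsymbol w_t$. Let $\boldsymbol g_k$ be the stochastic gradient at the pruned model, and let $u_k^j=Gm_k^j\mathcal Q_k(g_k^j/G)/p_k$. We have $\mathbb E[m_k^j/p_k]=1$ and $\mathbb E\|\boldsymbol m_k\odot\boldsymbol w-\boldsymbol w\|^2=\rho_k\|\boldsymbol w\|^2$. Jensen's inequality with the weights $m_k^j/p_k$, followed by smoothness, gives

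$$\|\mathbb E\boldsymbol u_k-\nabla F_k(\boldsymbol w)\|^2\le L^2\rho_k\|\boldsymbol w\|^2/p_k.$$

Write $V_k=V(\rho_k,M_k)$. By (6),

$$\mathbb E\|\boldsymbol u_k-\nabla F_k(\boldsymbol w)\|^2\le\sum_j\mathbb E\left[\frac{m_k^j}{p_k}\big(g_k^j-\partial_jF_k(\boldsymbol w)\big)^2\right]+JG^2V_k\le\frac{\sigma^2+L^2\rho_k\|\boldsymbol w\|^2}{p_k}+JG^2V_k.$$

For $\boldsymbol u=\frac1K\sum_k\boldsymbol u_k$ and $\eta\le1/L$, smoothness yields

$$\mathbb EF(\boldsymbol w-\eta\boldsymbol u)\le F(\boldsymbol w)-\frac\eta2\|\nabla F(\boldsymbol w)\|^2+\frac\eta2\|\mathbb E\boldsymbol u-\nabla F(\boldsymbol w)\|^2+\frac{L\eta^2}2\mathbb E\|\boldsymbol u-\mathbb E\boldsymbol u\|^2.$$

Bound the bias term by convexity and the variance term by independence across devices. Summing over $t$ and using $\eta L/K\le1$ proves the claim. ∎
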